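# Logarithmic Sample Complexity for Mallows Mixtures with Unknown Dispersions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the central rankings in a mixture of $k$ Mallows models on $n$ items. Mao and Wu showed that $O(\log n)$ samples suffice when all components have the same known dispersion, and conjectured that a common dispersion is unnecessary. We prove this for unknown and unequal dispersions, with a polynomial-time algorithm and no separation condition. If every dispersion is at most $1-\varepsilon$ and $n\ge12k$, the algorithm uses $\varepsilon^{-O(k)}\log n$ samples. For fixed $n$, it attains the exact order $\varepsilon^{-(4k-2)}$. The proof constructs bounded statistics of $O(k)$ items whose means vanish under every competing component. Auxiliary pairs of items supply each component's dispersion, so nearby dispersions never have to be distinguished. For a common known dispersion, we also show that $\varepsilon^{-O(\log k)}\log n$ samples suffice, with an exponent within a factor $3/2$ of optimal.

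## 1. Introduction

The center of a single Mallows model can be recovered from logarithmically many samples by taking majorities of pairwise comparisons. In a mixture, the comparisons of different components can cancel. Unequal dispersions allow further cancellation, particularly near the uniform distribution, where the centers are unidentified. We ask whether logarithmically many samples still suffice, and how their number depends on the noise.

A ranking is a permutation $\sigma$ of $[n]$, where $\sigma(a)$ is the position of item $a$. Let $d(\sigma,\pi)$ count the pairs that $\sigma$ and $\pi$ order differently. The Mallows model with center $\pi$ and dispersion $\phi\in[0,1)$ is
$$P_{\pi,\phi}(\sigma)=\phi^{d(\sigma,\pi)}/Z_n(\phi),\qquad Z_n(\phi)=\prod_{i=1}^n(1+\phi+\dots+\phi^{i-1}).$$
For $0<\varepsilon\le1/2$, let $\mathcal M_k(\gamma,\varepsilon)$ consist of the parametrized mixtures
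$$M=\sum_j w_jP_{\pi_j,\phi_j},\qquad w_j\ge\gamma,\qquad \phi_j\le1-\varepsilon,$$
with at most $k$ components. Centers and dispersions may coincide. The target is the set of centers $\mathcal C(M)=\{\pi_j\}$.

For a class $\mathcal M$, let $N(\mathcal M,\delta)$ be the least sample size at which some estimator returns $\mathcal C(M)$ with probability at least $1-\delta$ for every $M\in\mathcal M$. Put
$$L=\min\{n,1/\varepsilon\}.$$
For $n\ge12k$ and $\gamma\le4^{1-k}$, we prove
$$c\left\{(n^2\varepsilon)^{-(4k-2)}+\varepsilon^{-2}\log n\right\}\le N\bigl(\mathcal M_k(\gamma,\varepsilon),\tfrac14\bigr)\le C\gamma^{-2}\varepsilon^{-(4k-2)}L^{8k-4}\log n,$$
where $c$ and $C$ depend only on $k$. With $k$ and $\gamma$ fixed, the sample complexity is therefore $\Theta(\log n)$ for fixed $\varepsilon$, and $\Theta(\varepsilon^{-(4k-2)})$ for fixed $n$. The upper bound is attained in polynomial time for fixed $k$.

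When every dispersion equals $1-\varepsilon$, we improve the upper bound to $C\gamma^{-2}\varepsilon^{-2m}L^m\log n$, where $m=\lfloor\log_2k\rfloor+1$. Consequently, the best exponent $e$ in a bound of order $\varepsilon^{-e}\log n$, valid for all $n\ge12k$, is $\Theta(\log k)$ for a common known dispersion and $\Theta(k)$ in general.

### 1.1 Relation to existing work

The model is due to Mallows [9], and its one-component sample complexity is understood [3]. Awasthi, Blum, Sheffet and Vijayaraghavan [1] learn two components in polynomial time. Chierichetti, Dasgupta, Kumar and Lattanzi [4] learn mixtures with well-separated centers. Liu and Moitra [8] handle any fixed number of components with unequal dispersions, using a number of samples polynomial in $n$.

The closest work is that of Mao and Wu [10]. For a common known dispersion, they recover the centers from $\mathrm{poly}_k(1/\varepsilon,1/\gamma)\log n$ samples. They conjecture that logarithmic sample complexity persists without a common dispersion, and expect that knowledge of the dispersion is also unnecessary. Theorem 4.1 proves both statements for $n\ge12k$. They separately study equal weights and fixed $n$, where they identify the noise exponent $2\lfloor\log_2k\rfloor+2$. Theorem 5.1 gives an exponent of this order together with logarithmic dependence on $n$.

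Several of our tools come from earlier work. Liu and Moitra [8] introduced the strategy of conditioning on consecutive blocks, using the invertibility of Zagier's matrix [12], and testing a list of candidates. The order of degeneracy of that matrix at $\phi=1$ is related to results of Denham and Hanlon [5]; we prove the bound we need directly. The halving argument in Section S4 is from [10]. The exponent $4k-2$ is familiar from one-dimensional mixtures [7], where Wu and Yang [11] use Newton interpolation. The new step for unequal dispersions is to interpolate a column of the inverse of Zagier's matrix and evaluate the interpolant without bias on other items of the same ranking.

### 1.2 Paper outline and notation

Section 2 constructs the test statistics. Section 3 gives the inverse inequality and the lower bounds, and Section 4 gives the estimator. Section 5 treats a common dispersion, and Section 6 discusses the scope of the results. The proofs follow in the Supplement.

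**Notation.** Constants $c,C>0$ depend only on $k$ unless indicated, and may change between occurrences. We write
$$y=\frac{1-\phi}{1+\phi},$$
so that $\phi\le1-\varepsilon$ implies $y\ge\varepsilon/2$. A *link* of $\pi$ is an ordered pair $(a,b)$ with $\pi(b)=\pi(a)+1$. A *run* of $\pi$ is a tuple of items joined successively by links.

## 2. Block events and exact tests

### 2.1 Basic definitions

**Definition 2.1 (Block system).** A block system $\mathcal B$ is a family of disjoint ordered tuples of items, each of length at least two. Its *order* is $p=\sum_{B\in\mathcal B}(|B|-1)$. A ranking *agrees* with $\mathcal B$ if it ranks the items of each tuple in the listed order.

Let $E_{\mathcal B}$ be the event that each tuple occupies consecutive positions, in any internal order. The *block event* $A_{\mathcal B}$ requires in addition that the ranking agree with $\mathcal B$. Thus $E_{\mathcal B}$ is a disjoint union of at most $(p+1)!$ block events of order $p$. The empty system is allowed. Every system below has order at most $4k-2$.

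On $E_{\mathcal B}$, let $\tau$ be the list of internal orders. Let $\bar\sigma(a)$ be the first position of the block containing $a$, or $\sigma(a)$ if $a$ lies in no block. Permuting a consecutive block changes only comparisons inside it. This gives the following property.

> **(B)** Under $P_{\pi,\phi}$, conditionally on $E_{\mathcal B}$ and $\bar\sigma$, the internal orders are independent. Each is Mallows with dispersion $\phi$ and center induced by $\pi$.

Give a block of length two the sign $+1$ if it appears in the listed order, and $-1$ otherwise. By (B), this sign has conditional mean $y$ if $\pi$ agrees with the pair, and $-y$ if $\pi$ reverses it.

The conditioning is useful because its cost does not grow with $n$.

**Lemma 2.2 (Probability of runs).** If every tuple of $\mathcal B$ is a run of $\pi$ and $\phi\le1-\varepsilon$, then $P_{\pi,\phi}(E_{\mathcal B})\ge cL^{-p}$.

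**A two-pair example.** Let $\zeta$ and $\xi$ be the signs of two disjoint pairs. The conditional mean of $\zeta+\xi$ is $2y$ for a center that agrees with both pairs. It is zero, at every dispersion, for a center that reverses only the first. The second pair supplies the unknown value of $y$. We now extend this construction to longer blocks.

### 2.2 Removing the dispersion

**Lemma 2.3 (Test at a given dispersion).** For every block system of order $p$, there is a function $g(\tau,y)$, rational in $y$, such that
$$\mathbb E_{\pi,\phi}\{g(\tau,y)\mid E_{\mathcal B},\bar\sigma\}=y^p\,\mathbf 1\{\pi\text{ agrees with }\mathcal B\}.$$
The function and its first $4k$ derivatives in $y$ are bounded by $C$ on $[0,1]$.

Add to $\mathcal B$ a set of $r$ *calibration pairs* with signs $\xi_1,\dots,\xi_r$, and $u$ *cancelling pairs* with signs $\zeta_1,\dots,\zeta_u$. All tuples must be disjoint. Let $E$ be the event that each of them is consecutive. For nodes $z_0,\dots,z_r,s_1,\dots,s_u\in[0,1]$, define
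$$T=\mathbf 1_E\left\{\sum_{l=0}^r g(\tau,\cdot)[z_0,\dots,z_l]\prod_{i=1}^l(\xi_i-z_{i-1})\right\}\prod_{i=1}^u(\zeta_i+s_i).\tag{1}$$
Square brackets denote divided differences, with derivatives used at repeated nodes.

**Proposition 2.4 (Simultaneous test).** The statistic $T$ is a linear combination of at most $C$ indicators of block events of order $p+r+u$, with coefficients bounded by $C$. Moreover:

1. If $\pi$ reverses the $i$th cancelling pair, then $|\mathbb E_{\pi,\phi}T|\le C|y-s_i|$.
2. If $\pi$ agrees with every calibration pair, then
$$\mathbb E_{\pi,\phi}T=P_{\pi,\phi}(E)\left[y^p\mathbf 1\{\pi\text{ agrees with }\mathcal B\}+R\right]\prod_{i=1}^u(\iota_iy+s_i).$$
Here $|R|\le C\min_l|y-z_l|$, and $\iota_i=\pm1$ records whether $\pi$ agrees with the $i$th cancelling pair.

None of these bounds depends on the distances between nodes. One statistic therefore acts as the correct test at several dispersions, however close they are.

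## 3. Identification order and rate bounds

We first isolate one center from the others.

**Proposition 3.1 (Isolation of a center).** Let $n\ge12k$. Consider $K\le2k$ components $(\pi_j,\phi_j)$ with $\phi_j\le1-\varepsilon$. There is a statistic (1), of total order at most $2K-2$, such that
$$\mathbb E_{\pi_j,\phi_j}T=0\quad\text{if }\pi_j\ne\pi_1,\qquad \mathbb E_{\pi_j,\phi_j}T\ge c\,\varepsilon^{K-1}L^{-(2K-2)}\quad\text{if }\pi_j=\pi_1.$$

Let $\mathcal A$ be the family of block events of order at most $4k-2$. Each is specified by at most $4k-2$ ordered pairs, so $|\mathcal A|\le n^{8k}$. Put
$$\Delta=\gamma\,\varepsilon^{2k-1}L^{-(4k-2)}.$$

**Theorem 3.2 (Inverse inequality).** Let $n\ge12k$. If $M,M'\in\mathcal M_k(\gamma/2,\varepsilon)$ and $\mathcal C(M)\ne\mathcal C(M')$, then
$$\max_{A\in\mathcal A}|M(A)-M'(A)|\ge c\Delta.$$

Since $\Delta\ge\gamma\varepsilon^{6k-3}$, polynomially many events separate the two mixtures by an amount independent of $n$. For fixed $n$, the separation has order $\varepsilon^{2k-1}$. The next result shows that this order cannot be improved.

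**Theorem 3.3 (Lower bounds).** If $n\ge12k$ and $\gamma\le4^{1-k}$, then
$$N\bigl(\mathcal M_k(\gamma,\varepsilon),\tfrac14\bigr)\ge c\left\{(n^2\varepsilon)^{-(4k-2)}+\varepsilon^{-2}\log n\right\}.$$

**Remark 3.1.** Some lower bound on $n$ is needed. When $n=2$, a mixture with two opposite centers can equal a single Mallows model with a different dispersion.

## 4. Logarithmic sample complexity and efficient attainment

### 4.1 The main theorem

**Theorem 4.1 (Recovery with unknown dispersions).** Let $n\ge12k$ and $0<\delta<1$. There is a randomized algorithm with the following guarantee. Given $k,\gamma,\varepsilon,\delta$ and
$$N\ge C\gamma^{-2}\varepsilon^{-(4k-2)}L^{8k-4}\log(n/\delta)$$
independent samples from any $M\in\mathcal M_k(\gamma,\varepsilon)$, it returns $\mathcal C(M)$ with probability at least $1-\delta$. For fixed $k$, its running time is polynomial in $n$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.

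In particular, $C\gamma^{-2}\varepsilon^{-(12k-6)}\log(n/\delta)$ samples always suffice. Once the centers are known, only $O(k)$ real parameters remain.

**Corollary 4.2 (Estimation of the distribution).** For $0<\alpha<1$, a further $C\alpha^{-2}\log\{n/(\alpha\delta)\}$ samples yield a mixture of at most $k$ Mallows models within total variation distance $\alpha$ of $M$, with overall probability at least $1-2\delta$.

### 4.2 An attaining estimator

Let $c_0$ be a small constant, and set $h=c_1\Delta$ with $c_1$ sufficiently small relative to $c_0$. The estimator uses only the empirical frequencies of the events in $\mathcal A$.

**Step 1: candidate centers.** Enumerate all choices of the following:

- a set $\mathcal W$ of at most $k-1$ ordered pairs;
- at most $k-1$ calibration and cancelling pairs in total, disjoint from each other and from the items of $\mathcal W$; their items are called *reserved*;
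- nodes for (1) from a rational grid of mesh at most $h$ in $[0,1]$;
- a set $\mathcal W'$ of at most $4k$ ordered pairs.

For each choice, consider every pair $(a,b)$ of unreserved items for which $\mathcal W\cup\{(a,b)\}$ is a disjoint union of directed paths. Use these paths as $\mathcal B$ in (1), and call the resulting statistic $T_{ab}$. Draw the arc $a\to b$ if the empirical mean of $T_{ab}$ exceeds $c_0\Delta/2$. Add the arcs in $\mathcal W'$. If the resulting graph is acyclic, add one of its topological orders to the candidate list.

**Step 2: selection.** Enumerate the mixtures in $\mathcal M_k(\gamma/2,\varepsilon)$ whose centers are candidates and whose weights and dispersions lie on a grid of mesh $ch/n^3$. Estimate their probabilities on $\mathcal A$ to accuracy $h$ by simulation. Return the centers of any mixture whose estimates are all within $3h$ of the empirical frequencies.

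## 5. A logarithmic-order phase

Let $\mathcal M_k^0(\gamma,\varepsilon)$ be the subclass in which every dispersion equals $1-\varepsilon$. All components now produce signals on the same scale. Distant centers need only be suppressed by a constant factor, while nearby centers can be isolated in turn with logarithmically many comparisons.

**Theorem 5.1 (Common known dispersion).** Put $m=\lfloor\log_2k\rfloor+1$. For every $n\ge2$,
$$N\bigl(\mathcal M_k^0(\gamma,\varepsilon),\delta\bigr)\le C\gamma^{-2}\varepsilon^{-2m}L^m\log(n/\delta).$$
If $n\ge2m$ and $\gamma\le1/k$, then $N(\mathcal M_k^0(\gamma,\varepsilon),1/4)\ge c\varepsilon^{-2m}$.

The lower bound uses the parity construction of [8, 10], and we include its short proof. The upper bound is at most $C\gamma^{-2}\varepsilon^{-3m}\log(n/\delta)$, uniformly in $n$.

## 6. Discussion

Unknown and unequal dispersions preserve logarithmic dependence on the number of items. They raise the noise exponent from logarithmic to linear in the number of components.

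Three limitations remain. First, the noise exponents are exact for fixed $n$, but uniformly in $n$ they are determined only within a factor $3$ in Theorem 4.1 and $3/2$ in Theorem 5.1. Second, the lower bound with exponent $4k-2$ uses components that share a center, so a smaller exponent may hold when all centers are distinct. Third, we do not claim that the estimator in Theorem 5.1 is computationally efficient. We have not optimized the constants as functions of $k$.

---

# Supplement

| Result | Proof |
|---|---|
| Lemmas 2.2–2.3 and Proposition 2.4 | S1 |
| Proposition 3.1 and Theorems 3.2–3.3 | S2 |
| Theorem 4.1 and Corollary 4.2 | S3 |
| Theorem 5.1 | S4 |

We use the displacement bound of Bhatnagar and Peled [2, Theorem 1.1]: for every item $a$ and integer $t\ge1$, $P_{\pi,\phi}\{|\sigma(a)-\pi(a)|\ge t\}\le2\phi^t$. Hence, for $\phi\le1-\varepsilon$ and every real $t$,
$$P_{\pi,\phi}\{|\sigma(a)-\pi(a)|\ge t\}\le2e^{-\varepsilon t}.\tag{S1}$$

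## S1. Proofs for Section 2

### S1.1 Proof of Lemma 2.2

The blocks contain at most $2p$ items. Choose $t=C/\varepsilon$ so that, by (S1), the event
$$G=\{|\sigma(a)-\pi(a)|<t\text{ for every block item }a\}$$
has probability at least $1/2$.

We map each $\sigma\in G$ into $A_{\mathcal B}$, treating one block $B$ at a time. Each item of $B$ lies in a gap of the sequence formed by the items outside $B$. Because $B$ is a run, every outside item precedes all of $B$ or follows all of $B$ in $\pi$. The number of disagreements between an item of $B$ and the outside items therefore depends only on its gap.

Choose an item that minimizes this number and call it the *anchor*. Move all of $B$ into the anchor's gap, in the order given by $\pi$. This does not increase the distance to $\pi$. It does not split a block treated earlier, since no item of $B$ lay inside such a block.

The resulting ranking $\sigma'$ belongs to $A_{\mathcal B}$ and satisfies $P_{\pi,\phi}(\sigma')\ge P_{\pi,\phi}(\sigma)$. The anchors and the items outside all blocks keep their relative order. Thus $\sigma$ is determined by $\sigma'$, the set of anchors, and the original positions of the other $p$ block items. Each $\sigma'$ has at most
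$$2^{2p}\min\{n,2t+1\}^p\le CL^p$$
preimages in $G$. Therefore $1/2\le CL^pP_{\pi,\phi}(A_{\mathcal B})$. ∎

### S1.2 Proof of Lemma 2.3

Index a matrix by the lists of internal orders, and set $H_\phi(\tau,\tau')=\phi^{d(\tau,\tau')}$, where distances are summed over blocks. Let $\mathcal E$ be the set of pairs lying within a block. Let $x_e(\tau)=\pm1$ encode the order of the pair $e$, and put $x_S=\prod_{e\in S}x_e$. Then
$$H_\phi(\tau,\tau')=\prod_{e\in\mathcal E}\left\{\frac{1+\phi}2+\frac{1-\phi}2x_e(\tau)x_e(\tau')\right\}.$$
Expanding the product and discarding nonnegative terms gives, for every vector $v$,
$$v^\top H_\phi v\ge2^{-|\mathcal E|}(1-\phi)^p\sum_{|S|\le p}\langle v,x_S\rangle^2.$$

A list $\tau$ is determined by the comparisons of its $p$ successive pairs. Its indicator is therefore a product of $p$ factors $(1\pm x_e)/2$. It follows that $|v(\tau)|\le\max_{|S|\le p}|\langle v,x_S\rangle|$. Since the dimension is bounded,
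$$\lambda_{\min}(H_\phi)\ge c(1-\phi)^p\ge cy^p.\tag{S2}$$

Let $\tau_0$ be the listed order, and let $Z_{\mathcal B}(\phi)$ be the common row sum of $H_\phi$. Define
$$g(\tau,y)=y^pZ_{\mathcal B}(\phi)\,H_\phi^{-1}(\tau,\tau_0),\qquad\phi=\frac{1-y}{1+y}.$$
By (B), the conditional law of $\tau$ is $H_\phi(\pi_{\mathcal B},\cdot)/Z_{\mathcal B}(\phi)$, where $\pi_{\mathcal B}$ is the list induced by $\pi$. This proves the expectation formula.

By (S2), the rational function $g(\tau,\cdot)$ is bounded on $(0,1]$. It consequently has no pole on $[0,1]$, and each of its derivatives is bounded there. Only finitely many block shapes have order at most $4k-2$, so the bounds depend only on $k$. ∎

### S1.3 Proof of Proposition 2.4

A divided difference of order $l$ is bounded by the supremum of the $l$th derivative divided by $l!$. Lemma 2.3 therefore gives $|T|\le C$. Also, $T$ is constant on each of the block events that partition $E$. This proves the first assertion.

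Condition on $E$. By (B), the variables $\tau$, $\xi_i$ and $\zeta_i$ are independent, and $\zeta_i+s_i$ has mean $\iota_iy+s_i$. Part 1 follows.

In part 2, every $\xi_i$ has mean $y$. Averaging the expression in braces in (1) over these signs gives the Newton interpolant of $g(\tau,\cdot)$, evaluated at $y$. Its difference from $g(\tau,y)$ has absolute value
$$\left|g(\tau,\cdot)[z_0,\dots,z_r,y]\prod_{l=0}^r(y-z_l)\right|\le C\min_l|y-z_l|.$$
Averaging over $\tau$ and applying Lemma 2.3 proves part 2. ∎

## S2. Proofs for Section 3

### S2.1 Proof of Proposition 3.1

Write $\pi=\pi_1$ and $D=\{j:\pi_j\ne\pi\}$. For each $j\in D$, choose a link $e_j$ of $\pi$ that $\pi_j$ reverses. Such a link exists, because a ranking that agrees with every link equals $\pi$.

**Choice of pairs.** Consider the $\lfloor n/2\rfloor$ disjoint links of $\pi$ at positions $(1,2),(3,4),\dots$. Discard those that meet some $e_j$. The remaining pool has at least
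$$\lfloor n/2\rfloor-2(K-1)\ge K-1$$
pairs.

Take a maximal matching between components in $D$ and pool pairs that they reverse. Let $U$ be the set of matched components, and put $u=|U|$. Use the matched pairs as cancelling pairs, with node $y_j$ for the pair matched to $j$.

By maximality, each component in $D\setminus U$ agrees with every unmatched pool pair. So does each component outside $D$. Choose $r=K-u-1$ unmatched pool pairs for calibration. Take as their $r+1$ nodes the values $y_j$, $j\notin U$.

Finally, put $\mathcal W=\{e_j:j\in D\setminus U\}$. These links form disjoint runs of $\pi$, which we take as $\mathcal B$. Its order $p$ satisfies
$$p+u\le K-1,\qquad p+r+u\le2K-2.$$

**Expectations.** If $j\in U$, part 1 of Proposition 2.4 gives mean zero. If $j\notin U$, part 2 applies with $R=0$. For $j\in D\setminus U$, the center reverses $e_j$, so the mean is again zero.

If $\pi_j=\pi$, every tuple used in $T$ is a run of $\pi_j$. Lemma 2.2 gives
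$$\mathbb E_{\pi_j,\phi_j}T=P_{\pi_j,\phi_j}(E)\,y_j^p\prod_{i\in U}(y_j+y_i)\ge cL^{-(p+r+u)}(\varepsilon/2)^{p+u}.\tag{S3}$$
This is the required bound. ∎

### S2.2 Proof of Theorem 3.2

After exchanging the mixtures if necessary, choose $\pi_1\in\mathcal C(M)\setminus\mathcal C(M')$. Apply Proposition 3.1 to the components of both mixtures. Then $\mathbb E_{M'}T=0$. Every component of $M$ contributes a nonnegative amount, and one contributes at least $c\Delta$. Thus
$$c\Delta\le\mathbb E_MT-\mathbb E_{M'}T\le C\max_{A\in\mathcal A}|M(A)-M'(A)|,$$
where the last inequality follows from Proposition 2.4. ∎

### S2.3 Proof of Theorem 3.3

**Dependence on $n$.** Put $\phi=1-\varepsilon$. For $1\le i<n$, let $\pi_i$ be the identity with items $i$ and $i+1$ exchanged. Exchanging these items in $\sigma$ changes $d(\sigma,\pi_i)$ by exactly one. They therefore appear in the order of $\pi_i$ with probability $1/(1+\phi)$, and
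$$D_{\rm KL}(P_{\pi_i,\phi}\Vert P_{{\rm id},\phi})=y\log(1/\phi)\le2\varepsilon^2.$$
By Fano's inequality, error probability at most $1/4$ requires
$$2N\varepsilon^2\ge\tfrac34\log(n-1)-\log2\ge c\log n.$$

**Dependence on $\varepsilon$.** We may assume that $8kn^2\varepsilon\le1$. Otherwise, $(n^2\varepsilon)^{-(4k-2)}\le C$ and the preceding bound suffices.

Let $Q_\theta(\sigma)$ be proportional to $\exp\{-\theta d(\sigma,{\rm id})\}$. For $\theta>0$, this is a Mallows model centered at the identity. For $\theta<0$, it is centered at the reverse ranking. In both cases its dispersion is $e^{-|\theta|}$.

Put $b=-\log(1-\varepsilon)\le2\varepsilon$, and define
$$\theta_i=(2i-1)b,\qquad w_i=4^{1-k}\binom{2k-1}{i},\qquad0\le i\le2k-1.$$
Both
$$M=\sum_{i\text{ even}}w_iQ_{\theta_i}\qquad\text{and}\qquad M'=\sum_{i\text{ odd}}w_iQ_{\theta_i}$$
belong to $\mathcal M_k(\gamma,\varepsilon)$. The reverse ranking is a center of $M$ only.

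Let $f_\theta=n!Q_\theta$. Since $0\le d\le n^2$, for $|\theta|n^2\le1$ we have
$$f_\theta\ge e^{-1},\qquad|\partial_\theta^{2k-1}f_\theta|\le Cn^{4k-2}.$$
All the $\theta_i$ lie in this range. Up to a constant factor, $n!(M-M')$ is the finite difference of $f_\theta$ of order $2k-1$ and step $2b$. Hence
$$n!\,|M(\sigma)-M'(\sigma)|\le C(n^2\varepsilon)^{2k-1},\qquad\chi^2(M\Vert M')\le C(n^2\varepsilon)^{4k-2}.$$
Recovery with error at most $1/4$ requires total variation distance at least $1/2$ between the two sample laws. Pinsker's inequality now gives $N\ge c(n^2\varepsilon)^{-(4k-2)}$. ∎

## S3. Proofs for Section 4

### S3.1 Proof of Theorem 4.1

The stated sample size is $C\Delta^{-2}\log(n/\delta)$. By Hoeffding's inequality and a union bound, all empirical frequencies on $\mathcal A$ are within $h$ of their probabilities, except with probability $\delta/2$. Work on this event. By Proposition 2.4, every statistic in Step 1 then has empirical mean within $Ch$ of its expectation.

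**Step 1: every center is a candidate.** Fix $\pi\in\mathcal C(M)$. Apply the construction in S2.1 to the $K\le k$ true components, with $\pi_1=\pi$. It supplies $\mathcal W$, the reserved pairs and the nodes. Round the nodes to the grid. Let $\mathcal W'$ consist of the links of $\pi$ that meet a reserved item; there are at most $4(k-1)$ of them. This choice occurs in the enumeration.

Consider an eligible pair $(a,b)$. By Proposition 2.4, each component with center different from $\pi$ contributes at most $Ch$ in absolute value to $\mathbb E_MT_{ab}$. Indeed, it either reverses its cancelling pair, or agrees with the calibration pairs and reverses a link in $\mathcal W$.

If $\pi(a)>\pi(b)$, the components centered at $\pi$ also fail to agree with $\mathcal B$. Hence $|\mathbb E_MT_{ab}|\le Ch$.

If $(a,b)$ is a link of $\pi$ between unreserved items, then it is eligible and all the tuples are runs. Now $p+u\le k$ and $p+r+u\le2k-1$. As in (S3),
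$$\mathbb E_MT_{ab}\ge c\gamma\varepsilon^kL^{-(2k-1)}-Ch\ge c_0\Delta-Ch.$$
Here we choose $c_0$ no larger than this constant $c$ and the constant in Theorem 3.2.

For sufficiently small $c_1$, every arc of the graph therefore agrees with $\pi$, and every link of $\pi$ is an arc. The unique topological order is $\pi$.

**Step 2: the selected set is correct.** Direct differentiation gives
$$\sum_\sigma|\partial_\phi P_{\pi,\phi}(\sigma)|\le2Z_n'(\phi)/Z_n(\phi)\le2n^3.\tag{S4}$$
Round the true dispersions down to the grid, and round the weights while preserving their sum. The result belongs to $\mathcal M_k(\gamma/2,\varepsilon)$ and is within total variation distance $h$ of $M$.

Choose the simulation size so that all simulated probabilities are accurate to $h$, except with probability $\delta/2$. The rounded mixture is then accepted. Any accepted mixture $M'$ satisfies
$$\max_{A\in\mathcal A}|M(A)-M'(A)|\le5h<c_0\Delta.$$
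Theorem 3.2 gives $\mathcal C(M')=\mathcal C(M)$.

**Running time.** Step 1 enumerates $(n/h)^{O(k)}$ choices. Its coefficients are divided differences of fixed rational functions at rational nodes. Step 2 enumerates $(n/h)^{O(k^2)}$ mixtures, each requiring $Ch^{-2}\log\{n/(h\delta)\}$ simulated rankings. A Mallows ranking is generated by inserting the items in central order, placing the $i$th item ahead of exactly $j<i$ earlier items with probability proportional to $\phi^j$. All these operations take polynomial time for fixed $k$. ∎

### S3.2 Proof of Corollary 4.2

Suppose the centers have been recovered. By (S4), a grid of $(Cn/\alpha)^{O(k)}$ mixtures on these centers contains one within total variation distance $\alpha/6$ of $M$.

Given $J$ candidate distributions and $O(\alpha^{-2}\log(J/\delta))$ samples, the minimum-distance estimate has error at most three times the best candidate error plus $\alpha/2$, with probability at least $1-\delta$ [6, Chapter 6]. Apply it to the grid with fresh samples. ∎

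## S4. Proof of Theorem 5.1

Throughout this section, $\phi=1-\varepsilon\ge1/2$, so $\phi^{1/\varepsilon}\ge1/4$. Write $P_\pi=P_{\pi,\phi}$.

### S4.1 Two probability estimates

**Lemma S4.1.** Let $\mathcal B$ have order $p\le m$.

1. For every center $\pi$, item $a$ and $t\ge0$,
$$P_\pi\bigl(E_{\mathcal B},\ |\bar\sigma(a)-\pi(a)|\ge t\bigr)\le CL^{-p}e^{-\varepsilon t}.$$
2. Suppose the positions under $\pi$ within each block differ by at most $b/\varepsilon$. For every set $J$ of at most $2k$ items,
$$P_\pi\bigl(E_{\mathcal B},\ |\bar\sigma(a)-\pi(a)|\le C(b+1)/\varepsilon\text{ for all }a\in J\bigr)\ge c(b)L^{-p},$$
where $c(b)>0$ depends only on $b$ and $k$.

*Proof.* Fix one anchor in each block, and call the other $p$ block items *movable*. On $E_{\mathcal B}$, we have $|\bar\sigma(a)-\sigma(a)|\le p$.

For part 1, (S1) suffices if $p=0$ or $L<2p$. Otherwise, take $\sigma$ in the stated event. Assign the movable items distinct new positions, each within $L$ of its old position, and keep the relative order of all other items. There are at least $(L/2)^p$ resulting rankings $\sigma'$.

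Every item moves by at most $L+p$. A pair can change order only if it contains a movable item and its old positions differ by at most $2(L+p)$. Thus $d(\sigma,\sigma')\le CL$ and $P_\pi(\sigma')\ge cP_\pi(\sigma)$. Each $\sigma'$ has at most $(p+1)!$ preimages, obtained by returning the movable items to their anchors. Finally, $|\sigma'(a)-\pi(a)|\ge t-L-2p$. Summing over $\sigma$ and using (S1) and $\varepsilon L\le1$ proves part 1.

For part 2, choose $t=C/\varepsilon$ so that, with probability at least $1/2$, every item in $J$ or a block is within $t$ of its central position. On this event, gather the movable items around their anchors in the listed order. The distance to $\pi$ increases by at most $C(b+1)/\varepsilon$, so the probability decreases by at most a factor depending on $b$ and $k$. The image lies in the stated event. Each image has at most $\min\{n,2t+1\}^p\le CL^p$ preimages, specified by the old positions of the movable items. ∎

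### S4.2 An inverse inequality

Let $\mathcal A_p$ consist of the block events of order $p$, intersected with at most $2k$ constraints of the form $\bar\sigma(a)\in I$, where $I$ is an integer interval. Then $|\mathcal A_p|\le n^C$ for $p\le m$.

We claim that, if $M,M'\in\mathcal M_k^0(\gamma,\varepsilon)$ have different center sets, then
$$|M(A)-M'(A)|\ge c_2\gamma\varepsilon^pL^{-p}\quad\text{for some }p\le m\text{ and }A\in\mathcal A_p.\tag{S5}$$

Write $M-M'=\sum_{j=1}^Kv_jP_{\pi_j}$ with distinct centers and $K\le2k$. Relabel so that $|v_1|=\max_j|v_j|$. Some center occurs in only one mixture, so $|v_1|\ge\gamma$.

**Step 1: nearby and distant centers.** Set
$$D_j=\varepsilon\max_a|\pi_j(a)-\pi_1(a)|.$$
Choose constants $0=b_0<b_1<\dots<b_{2k}$, each sufficiently large in terms of its predecessor and $k$, as specified below. Some interval $(b_i,b_{i+1}]$ contains none of the $D_j$. Write $b=b_i$ and $b'=b_{i+1}$. Call $j$ *near* if $D_j\le b$, and *far* otherwise.

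For every far $j$, choose an item $a_j$ with $|\pi_j(a_j)-\pi_1(a_j)|>b'/\varepsilon$.

**Step 2: ordering the near centers.** Among any two or more near centers, choose a pair of items on which they disagree, and retain the smaller side. After at most $\lfloor\log_2K\rfloor\le m$ repetitions, one center remains. Remove it and repeat the procedure on the other near centers.

This orders the near indices as $j_1,\dots,j_q$, so that $\pi_{j_l}$ is distinguished from all later centers by at most $m$ pairs. Let $\mathcal B_l$ consist of the connected components of these pairs, each ordered by $\pi_{j_l}$. Its order $p_l$ is at most $m$, and no later center agrees with it.

If two near centers disagree on a pair, the positions of its items under $\pi_1$ differ by at most $2b/\varepsilon$. Under any near center they differ by at most $4b/\varepsilon$. The positions within each block of $\mathcal B_l$ therefore differ by at most $4mb/\varepsilon$ under $\pi_{j_l}$.

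**Step 3: a triangular system.** Define
$$F_l=E_{\mathcal B_l}\cap\{|\bar\sigma(a_j)-\pi_1(a_j)|\le b'/(2\varepsilon)\text{ for every far }j\}.$$
With $g_l$ from Lemma 2.3, put $T_l=(L/y)^{p_l}\mathbf 1_{F_l}g_l(\tau,y)$. Its expectation under $P_{\pi_j}$ is
$$\beta_{lj}=L^{p_l}P_{\pi_j}(F_l)\,\mathbf 1\{\pi_j\text{ agrees with }\mathcal B_l\}.$$
For sufficiently large $b'$, Lemma S4.1 and Step 2 give
$$0\le\beta_{lj}\le C,\qquad\beta_{l,j_l}\ge c(b),\qquad\beta_{l,j_t}=0\ \ (t>l),\qquad\beta_{lj}\le Ce^{-b'/2}\ \ (j\text{ far}).$$
The matrix on the near indices is triangular, and its inverse has norm bounded in terms of $b$ and $k$. Since index $1$ is near,
$$|v_1|\le C(b)\left\{\max_l|\mathbb E_MT_l-\mathbb E_{M'}T_l|+e^{-b'/2}|v_1|\right\}.$$
Choose $b'$ large enough that $C(b)e^{-b'/2}\le1/2$. All the thresholds depend only on $k$, so some $l$ satisfies $|\mathbb E_MT_l-\mathbb E_{M'}T_l|\ge c\gamma$.

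Finally, $T_l$ is a linear combination of at most $C$ indicators from $\mathcal A_{p_l}$, with coefficients bounded by $C(L/\varepsilon)^{p_l}$. This proves (S5).

### S4.3 The upper bound

Put $t_p=c_2\gamma\varepsilon^pL^{-p}/3$. Return the centers of any mixture in $\mathcal M_k^0(\gamma,\varepsilon)$ whose probabilities are within $t_p$ of the empirical frequencies on $\mathcal A_p$, for every $p\le m$.

By part 1 of Lemma S4.1 with $t=0$, every $A\in\mathcal A_p$ has $M(A)\le CL^{-p}$. Bernstein's inequality bounds the probability of an empirical error exceeding $t_p$ by
$$2\exp\{-cN\gamma^2\varepsilon^{2p}L^{-p}\}.$$
At the stated sample size, a union bound shows that the true mixture is admissible with probability at least $1-\delta$. Any other admissible mixture then differs from it by at most $2t_p$ on $\mathcal A_p$. By (S5), the two have the same centers.

### S4.4 The lower bound

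Take $m$ disjoint links of the identity. For $s\in\{-1,1\}^m$, let $\pi_s$ reverse the $i$th link exactly when $s_i=-1$. Let $\xi_i(\sigma)=\pm1$ record the order of that pair, whether or not its items are consecutive in $\sigma$.

If $Q$ is the average of the $2^m$ laws $P_{\pi_s}$, then
$$P_{\pi_s}(\sigma)=Q(\sigma)\prod_{i=1}^m\{1+ys_i\xi_i(\sigma)\}.$$
The uniform mixtures over $\prod_is_i=1$ and $\prod_is_i=-1$ each have $2^{m-1}\le k$ components, and their center sets are disjoint. Their laws are $Q\{1\pm y^m\prod_i\xi_i\}$. Since $y\le\min\{\varepsilon,1/3\}$, their chi-squared divergence is at most $C\varepsilon^{2m}$. Pinsker's inequality gives $N\ge c\varepsilon^{-2m}$. ∎
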